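\documentclass{amsart}
\usepackage{amssymb}

\title[Convex Concentration for Curie-Weiss Type Ferromagnets]{Non-Asymptotic Concentration of Convex Functions for Curie-Weiss Type Ferromagnets: A Logarithmic Loss below the Spinodal Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bS}{{\bf S}}
\newcommand{\Real}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\begin{abstract}
We study how far the concentration of the Curie-Weiss magnetization at subcritical temperatures extends to convex Lipschitz functions of the spins. Let $\beta>1$, and let the field $h>0$ be below its spinodal value. For each $1\le t\le\varepsilon\sqrt n$, we construct independent Curie-Weiss systems with $n$ spins in total, and a convex $1$-Lipschitz function that exceeds its median by $t$ with probability at least $c\exp(-Ct^2/\log(e+n/t^2))$. Thus Talagrand's dimension-free inequality fails. We prove an upper bound of the same form, for all $\beta,h>0$, for every Ising ferromagnet whose couplings have row sums at most $\beta$ and whose fields are at least $\beta h$. For independent Curie-Weiss systems with $\beta>1$, the largest variance of a convex $1$-Lipschitz function has order $\log n$, $(\log n)^{1/3}$ or $1$, according as $h$ is below, at or above the spinodal value. All constants depend on $\beta$ and $h$ only.
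\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

At low temperature and in a weak field, the Curie-Weiss model has one stable phase and one metastable phase, see Chapter IV of~\cite{Ellis} for background. The model is the probability measure on $\bS:=\{-1,1\}^n$ given by
\begin{align}
\label{eqn:CW}
\pi^n(x)\propto\exp\left[\beta n\left(\tfrac12m^n(x)^2+h\,m^n(x)\right)\right],\qquad m^n(x):=\frac1n\sum_{i=1}^nx_i,
\end{align}
where $\beta>0$ is the inverse temperature, $h$ is the external field and $m^n$ is the \emph{magnetization}. We take $h>0$, the case $h<0$ being symmetric. More generally, a \emph{ferromagnet} is a measure
\begin{align}
\label{eqn:ferro}
\mu(x)\propto\exp\Big[\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i\Big],\qquad J_{ij}=J_{ji}\ge0,\quad b_i>0.
\end{align}

Lu~\cite{Lu} shows that, for $\beta>1$ and $h\ne0$, the magnetization stays within $n^{-1/2+\varepsilon}$ of its limit outside an event of superpolynomially small probability. The argument is based on an inequality of Chatterjee~\cite{Chatterjee}, and it carries the diffusion limit of~\cite{BR} over to subcritical temperatures. Gaussian tail bounds for the magnetization can be found in~\cite{DM}. In these results the model behaves like a product measure, and the metastable phase has no visible effect. For product measures, however, $\sqrt n\,m^n$ is only one of the convex $1$-Lipschitz functions, all of which have dimension-free Gaussian tails by Talagrand's inequality~\cite{Talagrand}. We ask whether concentration at subcritical temperatures can be improved to a statement of this strength, valid also for independent copies of the model.

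We show that it cannot when there is a metastable phase, and we find the exact order of the loss. For independent Curie-Weiss systems with $n$ spins in total, the exponent $t^2$ has to be replaced by $t^2/\log(e+n/t^2)$. Up to constants depending on $\beta$ and $h$, nothing worse happens for any ferromagnet with row sums $\sum_jJ_{ij}\le\beta$ and fields $b_i\ge\beta h$. For independent Curie-Weiss systems, the variances of convex $1$-Lipschitz functions are uniformly bounded exactly when $h$ exceeds the \emph{spinodal} value, at which the metastable phase disappears.

Convex concentration for Ising models is known under weak dependence assumptions such as Dobrushin's condition~\cite{Paulin,AKPS}. For lattice models, Gaussian concentration in the whole uniqueness regime is proved in~\cite{CGT}, for the different class of functions with bounded differences. The exponent $t^2/\log(2+n/t^2)$ was found by Huang and Tikhomirov~\cite{HT} for independent, unbounded, sub-Gaussian coordinates. Our example follows theirs, with a metastable block of spins in the role of a rare large coordinate. Their upper bound relies on independence, so ours takes another route. It uses the edge-tilting localization with which Chen, Ju, Miao, Yin and Zhang~\cite{CJMYZ} proved optimal mixing of the Swendsen-Wang dynamics in a field on bounded-degree graphs, within the framework of~\cite{CE}. We need a form of their entropy estimate that does not involve the degree, and we prove one. It is then combined with the self-bounding argument of~\cite{BLM09}, applied to clusters in place of coordinates.

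Sec.~\ref{sec:results} introduces the setting and states the two theorems. Sec.~\ref{sec:concentration} contains the lemmas, followed by the proofs of the theorems.

\section{Concentration of Convex Functions}
\label{sec:results}

\subsection{Roots of the Curie-Weiss Equation}

Let $\beta>1$ and $h>0$. Under $\pi^n$, the magnetization converges in probability to the unique minimizer $m_0>0$ of
\begin{align*}
I(u):=-\tfrac12\beta u^2-\beta hu+\frac{1-u}2\log(1-u)+\frac{1+u}2\log(1+u),\qquad u\in[-1,1],
\end{align*}
see~\cite[Section IV.4]{Ellis}. The critical points of $I$ are the roots of the Curie-Weiss equation $\artanh u=\beta(u+h)$. Put
\begin{align*}
m_1:=\sqrt{1-1/\beta},\qquad h_s=h_s(\beta):=m_1-\beta^{-1}\artanh m_1>0.
\end{align*}
We call $h_s$ the spinodal field. The second derivative $I''$ is negative exactly on $(-m_1,m_1)$, while $I'(0)=-\beta h$ and $I'(-m_1)=\beta(h_s-h)$. It follows that $m_0>m_1$, and that there are three cases.
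\begin{itemize}
\item If $h<h_s$, there are two more roots $m_-<-m_1<m_*<0$, and $I$ is strictly increasing on $[m_-,m_*]$. The root $m_-$ is the metastable phase. We set $\delta:=(m_*-m_-)/2\in(0,\frac12)$.
\item If $h=h_s$, these merge into a double root $m_*=-m_1$.
\item If $h>h_s$, the only root is $m_0$.
\end{itemize}

\subsection{Two Classes of Ferromagnets}

For $\beta,h>0$, let $\cF_n(\beta,h)$ be the set of ferromagnets \eqref{eqn:ferro} on $\bS$ such that
\begin{align*}
\sum_{j\ne i}J_{ij}\le\beta\quad\text{and}\quad b_i\ge\beta h\qquad\text{for all }i.
\end{align*}
Let $\cC_n(\beta,h)$ be the set of products $\pi^{k_1}\otimes\dots\otimes\pi^{k_N}$ with $N\ge1$ and $k_1+\dots+k_N=n$. We call the factors \emph{blocks}. Since $\pi^k$ has $J_{ij}=\beta/k$ and $b_i=\beta h$, we have $\cC_n(\beta,h)\subset\cF_n(\beta,h)$.

We write $\mu(f)$ for the expectation of $f$. The following classical facts will be used.

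\begin{pro}[\cite{KS,FKG,GHS,AD}]
\label{pro:classical}
Let $\mu$ be a ferromagnet.
\begin{enumerate}
\item[(a)] For all $i,j$, $\mu(x_ix_j)\ge0$ and $\Cov_\mu(x_i,x_j)\ge0$.
\item[(b)] For all $i,j,l$, $\partial^2\mu(x_i)/\partial b_j\partial b_l\le0$.
\item[(c)] If $g_1,\dots,g_4\ge0$ satisfy $g_1(x)g_2(y)\le g_3(x\vee y)g_4(x\wedge y)$ for all $x,y$, then $\mu(g_1)\mu(g_2)\le\mu(g_3)\mu(g_4)$.
\end{enumerate}
\end{pro}

Part (a) consists of the first Griffiths inequality and a case of the FKG inequality, and (b) is the GHS inequality. Part (c) is the four functions theorem, together with the lattice condition $\mu(x)\mu(y)\le\mu(x\vee y)\mu(x\wedge y)$.

\subsection{Talagrand's Inequality}

Distances and Lipschitz constants refer to the Euclidean norm of $\Real^n$. We write $\conv A$ for the convex hull of $A$, and $M_f$ for any median of $f$. Our benchmark is the following.

\begin{pro}[\cite{Talagrand}]
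If $\mu$ is a product measure on $\bS$, then for all nonempty $A\subset\bS$ and $t>0$,
\begin{align*}
\mu(A)\,\mu\big(\dist(x,\conv A)\ge t\big)\le e^{-t^2/16}.
\end{align*}
In particular, $\mu(|f-M_f|\ge t)\le4e^{-t^2/16}$ for convex $1$-Lipschitz $f:\Real^n\to\Real$.
\end{pro}

\subsection{Lower and Upper Bounds}

Denote
\begin{align*}
L(n,t):=\log\left(e+n/t^2\right).
\end{align*}

\begin{thm}
\label{thm:main}
{\rm(i)} Suppose $\beta>1$ and $0<h<h_s(\beta)$. There is $\varepsilon=\varepsilon(\beta,h)>0$ such that, for all $n$ and $t$ with $1\le t\le\varepsilon\sqrt n$, there exist $\mu\in\cC_n(\beta,h)$ and a convex $1$-Lipschitz function $f$ with
\begin{align}
\label{eqn:lower}
\mu(f\ge M_f+t)\ge\exp\left[-C_\delta\left(1+\frac{\beta h\,t^2}{L(n,t)}\right)\right],\qquad C_\delta:=\frac{32}{\delta^2}\log\frac{10}\delta.
\end{align}

{\rm(ii)} Suppose $\beta>0$ and $h>0$. For all $\mu\in\cF_n(\beta,h)$, nonempty $A\subset\bS$ and $t>0$,
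\begin{align}
\label{eqn:upper}
\mu(A)\,\mu\big(\dist(x,\conv A)\ge t\big)\le\exp\left[-c_h\frac{\beta h\,t^2}{L(n,t)}\right],\qquad c_h:=\frac{e^{-32/h}}{512}.
\end{align}
Consequently, $\mu(|f-M_f|\ge t)\le4\exp[-c_h\beta h\,t^2/L(n,t)]$ for every convex $1$-Lipschitz function $f$.
\end{thm}

The second theorem shows that, for independent Curie-Weiss systems, the range of fields in (i) cannot be enlarged. Let $v_n$ be the supremum of $\Var_\mu f$ over $\mu\in\cC_n(\beta,h)$ and convex $1$-Lipschitz $f$. Here and below, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $\beta$ and $h$.

\begin{thm}
\label{thm:variance}
Suppose $\beta>1$ and $h>0$. As $n\to\infty$,
\begin{align*}
v_n\asymp\begin{cases}\log n,&h<h_s(\beta),\\(\log n)^{1/3},&h=h_s(\beta),\\1,&h>h_s(\beta).\end{cases}
\end{align*}
The first line also holds with $\cF_n(\beta,h)$ in place of $\cC_n(\beta,h)$. For the single block $\mu=\pi^n$, the variances of convex $1$-Lipschitz functions are bounded uniformly in $n$ in all three cases.
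\end{thm}

We do not claim that the dependence of $c_h$ on $h$ is optimal, and we do not determine exactly for which $(\beta,h)$ the larger class $\cF_n(\beta,h)$ needs the logarithm. At very low temperature the boundary is $h=1$. Indeed, $h_s(\beta)\to1$ as $\beta\to\infty$, so (i) applies to any fixed $h<1$ once $\beta$ is large. For $h>1$, the Dobrushin matrix of $\mu\in\cF_n(\beta,h)$ has row and column sums at most $\beta/\cosh^2(\beta(h-1))$. This is less than $1$ for large $\beta$, and then~\cite{Paulin} gives Talagrand's inequality with a constant independent of $n$.

The lower bounds rest on the fact that a block whose magnetization is below $m_*$ is, with probability bounded away from zero, well below $m_*$. The main step towards \eqref{eqn:upper} is an entropy inequality for random clusters. Both are established in the next section.

\section{Non-Asymptotic Estimates and Proofs}
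\label{sec:concentration}

We begin with the lower tail of one block. For $0<h\le h_s$, let $p_k:=\pi^k(m^k<m_*)$.

\begin{lem}
\label{lem:block}
Let $\beta>1$ and $0<h\le h_s$. Then $p_k\to0$, and for all large $k$ we have $p_k\ge\frac12e^{-2\beta hk}$ and
\begin{align*}
\pi^k(m^k\le m_*-\delta)&\ge p_k/2&&\text{if }h<h_s,\\
\pi^k(m^k\le m_*-k^{-1/3})&\ge c\,p_k&&\text{if }h=h_s.
\end{align*}
\end{lem}

\begin{proof}
Since $|m_*|\le m_1<m_0$, we have $\pi^k(m^k>|m_*|)\to1$, and in particular $p_k\to0$. Flipping all spins gives $\pi^k(x)\ge e^{-2\beta hk}\pi^k(-x)$, so $p_k\ge e^{-2\beta hk}\pi^k(m^k>|m_*|)$. This proves the lower bound on $p_k$.

By the usual estimates of binomial coefficients, for $u\in\{-1,-1+2/k,\dots,1\}$ the probability $\pi^k(m^k=u)$ is proportional to $a_k(u)e^{-kI(u)}$. Here $(k+1)^{-1}\le a_k(u)\le1$, and $a_k(u)$ is of order $k^{-1/2}$ uniformly on compact subsets of $(-1,1)$.

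Let $h<h_s$. The points of $(m_*-\delta,m_*)$ have total weight at most $(k+1)e^{-kI(m_*-\delta)}$. The point nearest to $m_-$ has weight at least $(k+1)^{-1}e^{-k(I(m_-)+o(1))}$. As $I(m_-)<I(m_*-\delta)$, the second quantity exceeds the first for large $k$, which gives the claim.

Let $h=h_s$. Now $I$ is strictly decreasing on $[-1,m_*]$, with $I'(m_*)=I''(m_*)=0$ and $I'''(m_*)<0$. Hence $I(u)-I(m_*)\asymp(m_*-u)^3$ on $[-1,m_*]$. Multiply all weights by $e^{kI(m_*)}$. Treating the two halves of $[-1,m_*)$ separately, we bound its total weight by
\begin{align*}
(k+1)e^{-ck}+Ck^{-1/2}\sum_{j\ge0}e^{-cj^3/k^2}\le Ck^{1/6}.
\end{align*}
The interval $[m_*-2k^{-1/3},m_*-k^{-1/3}]$ contains at least $ck^{2/3}$ points, each of weight at least $ck^{-1/2}$. The claim follows.
\end{proof}

The next three lemmas lead to \eqref{eqn:upper}. For $F>0$ write $\Ent_\mu F:=\mu(F\log F)-\mu(F)\log\mu(F)$, and let $D(\nu\|\mu)$ be the relative entropy. The variational formulas for entropy, and the tensorization of entropy and variance for product measures, are in~\cite[Chapters 3 and 4]{BLMbook}. A \emph{bond} is a pair $\ell=\{i,j\}$ of distinct sites, and $x_\ell:=x_ix_j$.

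\begin{lem}
\label{lem:bonds}
Let $\rho$ be a ferromagnet on a finite set $V$, with fields $b_v>0$ and arbitrary nonnegative couplings. Consider a finite family of bonds, repetitions allowed, with weights $w_\ell>0$ such that $\sum_{\ell\ni v}w_\ell\le b_v/h$ for all $v$. Then every probability measure $\nu$ on $\{-1,1\}^V$ satisfies
\begin{align*}
\sum_\ell w_\ell\big(\nu(x_\ell)-\rho(x_\ell)\big)^2\le\frac{32}h\,D(\nu\|\rho).
\end{align*}
\end{lem}

\begin{proof}
Fix the couplings, and let $\Lambda(y)$ be the logarithm of the partition function with fields $y\in\Real^V$. Its first derivatives lie in $[-1,1]$, and its Hessian $\Gamma(y)$ is the covariance matrix of the spins. Suppose all $y_v>0$. By Proposition~\ref{pro:classical}(b), the function $s\mapsto(\partial_v\Lambda)(sy)$ is concave on $[0,1]$. It vanishes at $0$, so its derivative at $1$ is at most its value at $1$. This gives $\sum_u\Gamma_{uv}y_u\le1$. Since $\Gamma_{uv}\ge0$ and $2\xi_u\xi_v\le\xi_u^2y_v/y_u+\xi_v^2y_u/y_v$, we obtain
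\begin{align}
\label{eqn:hessian}
\xi^T\Gamma(y)\xi\le\sum_v\xi_v^2/y_v,\qquad\xi\in\Real^V.
\end{align}

Let $g(x)=\sum_\ell a_\ell x_\ell$ with $a_\ell\in\Real$, and take $\xi_v:=\sum_{\ell\ni v}|a_\ell|$. Then
\begin{align*}
g(x)-g(x')\le\sum_v\xi_v|x_v-x'_v|=\xi\cdot(x\vee x')-\xi\cdot(x\wedge x').
\end{align*}
Proposition~\ref{pro:classical}(c) gives $\rho(e^g)\rho(e^{-g})\le\rho(e^{\xi\cdot x})\rho(e^{-\xi\cdot x})$, and $\rho(e^{-g})\ge e^{-\rho(g)}$ by Jensen's inequality. Therefore
\begin{align}
\label{eqn:second_difference}
\log\rho\big(e^{g-\rho(g)}\big)\le\Lambda(b+\xi)+\Lambda(b-\xi)-2\Lambda(b).
\end{align}
Replacing a coordinate $\xi_v>b_v/2$ by zero changes the right side by at most $2\xi_v\le4\xi_v^2/b_v$. After all these replacements, the fields $b+s\xi$, $|s|\le1$, are at least $b/2$, so \eqref{eqn:hessian} bounds the second difference by the sum of $2\xi_v^2/b_v$ over the remaining coordinates. Thus the right side of \eqref{eqn:second_difference} is at most $4\sum_v\xi_v^2/b_v$.

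By the Cauchy-Schwarz inequality, $\xi_v^2\le(b_v/h)\sum_{\ell\ni v}a_\ell^2/w_\ell$. Each bond has two ends, so
\begin{align*}
\log\rho\big(e^{g-\rho(g)}\big)\le\frac8h\sum_\ell\frac{a_\ell^2}{w_\ell}.
\end{align*}
Finally, $D(\nu\|\rho)\ge\nu(g)-\log\rho(e^g)$. The choice $a_\ell=hw_\ell(\nu(x_\ell)-\rho(x_\ell))/16$ proves the lemma.
\end{proof}

Fix $\mu\in\cF_n(\beta,h)$, and let $\mathcal B$ be the set of bonds with $J_\ell>0$. Given $x\sim\mu$ and $s\in[0,1]$, open each $\ell\in\mathcal B$ with $x_\ell=1$ independently, with probability $1-e^{-2sJ_\ell}$. With $\chi_\ell:=(1+x_\ell)/2$, the set of open bonds equals $\omega\subset\mathcal B$ with probability
\begin{align*}
T_s(\omega|x)=\prod_{\ell\in\omega}\big(1-e^{-2sJ_\ell\chi_\ell}\big)\prod_{\ell\in\mathcal B\setminus\omega}e^{-2sJ_\ell\chi_\ell}.
\end{align*}
Let $P_s$ be the law of this set. By Bayes' formula, the conditional law of $x$ given $\omega$ is
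\begin{align*}
\mu_{s,\omega}(x)\propto{\bf 1}\{x_\ell=1\text{ for all }\ell\in\omega\}\exp\Big[(1-s)\sum_{\ell\in\mathcal B}J_\ell x_\ell+\sum_ib_ix_i\Big].
\end{align*}
The connected components of $(\{1,\dots,n\},\omega)$ are called \emph{clusters}. The measure $\mu_{s,\omega}$ is a ferromagnet with one spin for each cluster $K$, in the field $b_K:=\sum_{i\in K}b_i\ge\beta h|K|$. At $s=1$ these spins are independent, and we recover the coupling of Edwards and Sokal~\cite{ES}. The next lemma is the degree-free form of the estimate from~\cite{CJMYZ} mentioned in the introduction.

\begin{lem}
\label{lem:factorization}
For $\mu\in\cF_n(\beta,h)$ and every $F:\bS\to(0,\infty)$,
\begin{align*}
\Ent_\mu F\le e^{32/h}\sum_\omega P_1(\omega)\Ent_{\mu_{1,\omega}}F.
\end{align*}
\end{lem}

\begin{proof}
Normalize $\mu(F)=1$ and let $\nu:=F\mu$. Define $Q_s$ and $\nu_{s,\omega}$ in the same way as $P_s$ and $\mu_{s,\omega}$, starting from $x\sim\nu$ and using the same kernel $T_s$. With $R_s(\omega):=\mu_{s,\omega}(F)$, we have $Q_s=R_sP_s$ and $\nu_{s,\omega}=F\mu_{s,\omega}/R_s(\omega)$. Hence
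\begin{align*}
\Phi(s)&:=\sum_\omega P_s(\omega)\Ent_{\mu_{s,\omega}}F=\sum_\omega Q_s(\omega)D(\nu_{s,\omega}\|\mu_{s,\omega})\\
&\phantom{:}=\Ent_\mu F-D(Q_s\|P_s).
\end{align*}
The function $\Phi$ is smooth on $[0,1]$ and $\Phi(0)=\Ent_\mu F$. It suffices to show $-\Phi'\le(32/h)\Phi$ on $(0,1)$, where all $P_s(\omega)$ are positive.

Put $\alpha_\ell:=\mu_{s,\omega}(\chi_\ell)$ and $\alpha'_\ell:=\nu_{s,\omega}(\chi_\ell)$. We have
\begin{align*}
\partial_sT_s(\omega|x)=\sum_{\ell\in\omega}2J_\ell\chi_\ell T_s(\omega\setminus\{\ell\}|x)-\sum_{\ell\notin\omega}2J_\ell\chi_\ell T_s(\omega|x).
\end{align*}
Averaging over $x$ shows that $P_s$ solves the forward equation of a chain that jumps from $\omega$ to $\omega\cup\{\ell\}$ at rate $2J_\ell\alpha_\ell$. The same holds for $Q_s$ with rate $2J_\ell\alpha'_\ell$. Moreover, $\mu_{s,\omega\cup\{\ell\}}$ is $\mu_{s,\omega}$ conditioned on $\chi_\ell=1$, so $R_s(\omega\cup\{\ell\})=R_s(\omega)\alpha'_\ell/\alpha_\ell$. It follows that
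\begin{align*}
-\Phi'(s)&=\sum_\omega\big[\partial_sQ_s(\omega)\log R_s(\omega)-R_s(\omega)\partial_sP_s(\omega)\big]\\
&=\sum_\omega Q_s(\omega)\sum_{\ell\notin\omega}2J_\ell\Big[\alpha'_\ell\log\frac{\alpha'_\ell}{\alpha_\ell}-\alpha'_\ell+\alpha_\ell\Big].
\end{align*}
Since $\log u\le u-1$, the last bracket is at most $(\alpha'_\ell-\alpha_\ell)^2/\alpha_\ell$. By Proposition~\ref{pro:classical}(a), $\alpha_\ell\ge\frac12$. So the inner sum is at most
\begin{align*}
\sum_\ell J_\ell\big(\nu_{s,\omega}(x_\ell)-\mu_{s,\omega}(x_\ell)\big)^2.
\end{align*}
Only bonds between different clusters contribute. The couplings $J_\ell$ of the bonds leaving a cluster $K$ add up to at most $\beta|K|\le b_K/h$. Lemma~\ref{lem:bonds}, applied on the set of clusters with $w_\ell=J_\ell$, bounds the sum by $(32/h)D(\nu_{s,\omega}\|\mu_{s,\omega})$. This gives $-\Phi'\le(32/h)\Phi$.
\end{proof}

We apply this inequality to the distance from a convex hull. Small clusters are handled by convexity, and large ones by the field, which makes them unlikely to be negative.

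\begin{lem}
\label{lem:self_bounding}
Let $\mu\in\cF_n(\beta,h)$, let $A\subset\bS$ be nonempty, and put $G(x):=\frac14\dist(x,\conv A)^2$. For all real $\kappa\ge1/(\beta h)$ and $|\lambda|\le1/\kappa$,
\begin{align*}
\Ent_\mu e^{\lambda G}\le e^{32/h}\kappa\lambda^2\,\mu\Big(\big(4G+ne^{-\beta h\kappa}\big)e^{\lambda G}\Big).
\end{align*}
\end{lem}

\begin{proof}
For $x\in\bS$, let $x^K$ be $x$ with the spins in $K$ flipped, and put $\Delta_K(x):=(G(x)-G(x^K))_+$. For $z\in\conv A$, each term $(x_i-z_i)^2/4$ lies in $[0,1]$. Hence
\begin{align}
\label{eqn:hamming}
|G(x)-G(x^K)|\le|K|.
\end{align}
The function $G$ is convex on $\Real^n$ with gradient $(x-z)/2$, where $z$ is now the point of $\conv A$ nearest to $x$. Thus $\Delta_K(x)\le\sum_{i\in K}|x_i-z_i|$. By the Cauchy-Schwarz inequality, for any family of disjoint sets $K$,
\begin{align}
\label{eqn:self}
\sum_K\Delta_K(x)^2/|K|\le|x-z|^2=4G(x).
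\end{align}

Let $F:=e^{\lambda G}$ and fix $\omega$. The cluster spins are independent under $\mu_{1,\omega}$, so
\begin{align*}
\Ent_{\mu_{1,\omega}}F\le\sum_K\mu_{1,\omega}(\Ent_KF).
\end{align*}
Here $\Ent_K$ and $E_K$ denote entropy and expectation in the spin of the cluster $K$, the other spins being fixed. Let $G_\pm$ and $F_\pm$ be the values of $G$ and $F$ when this spin is $\pm1$. The corresponding probabilities $q_\pm$ satisfy $q_-\le e^{-2\beta h|K|}q_+$. With $\zeta(u):=e^u-1-u$, we have
\begin{align}
\label{eqn:variational}
\Ent_KF\le E_K\big[F\,\zeta(\log(a/F))\big]\qquad\text{for every }a>0.
\end{align}

If $|K|\le\kappa$, take $a=e^{\lambda\min(G_+,G_-)}$. Then $\log(a/F)=-\lambda\Delta_K$, which lies in $[-1,1]$ by \eqref{eqn:hamming}. On this interval $\zeta(u)\le u^2$, so $\Ent_KF\le\lambda^2E_K[\Delta_K^2F]$. By \eqref{eqn:self}, these clusters contribute at most $4\kappa\lambda^2\mu_{1,\omega}(GF)$.

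If $|K|>\kappa$, take $a=F_+$ in \eqref{eqn:variational}. Using $\zeta(u)\le u^2\max(1,e^u)$, \eqref{eqn:hamming} and $|\lambda|\le\beta h$, we get
\begin{align*}
\Ent_KF\le\lambda^2|K|^2q_-\max(F_-,F_+)\le\lambda^2|K|^2e^{-\beta h|K|}q_+F_+\le\lambda^2|K|\,\kappa e^{-\beta h\kappa}E_KF.
\end{align*}
The last step holds because $ue^{-\beta hu}$ decreases for $u\ge1/(\beta h)$. These clusters contribute at most $\lambda^2n\kappa e^{-\beta h\kappa}\mu_{1,\omega}(F)$.

Add the two contributions, average over $\omega\sim P_1$, and apply Lemma~\ref{lem:factorization}.
\end{proof}

The last lemma serves the upper bounds in Theorem~\ref{thm:variance}. We use the Hubbard-Stratonovich transformation, in the manner of~\cite{BB}. Given $x\sim\pi^k$, let $\phi$ be Gaussian with mean $\beta(m^k(x)+h)$ and variance $\beta/k$. The joint density is proportional to $\exp[\phi\sum_ix_i-k(\phi-\beta h)^2/(2\beta)]$. So, given $\phi$, the spins are independent in the field $\phi$. The law $\gamma_k$ of $\phi$ has density proportional to $e^{-kU}$, where
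\begin{align*}
U(\phi):=\frac{(\phi-\beta h)^2}{2\beta}-\log\cosh\phi.
\end{align*}
Let $\gamma_k^+$ be $\gamma_k$ conditioned on $[0,\infty)$. For a law $\gamma$ on $\Real$, let $\tau(\gamma)$ be the least $\tau$ such that $\Var_\gamma g\le\tau\,\gamma(g'^2)$ for all bounded smooth $g$.

\begin{lem}
\label{lem:poincare}
Let $\beta>1$ and $h>0$. For all $k\ge1$, $\gamma_k(\phi<0)\le Ce^{-ck}$ and $\tau(\gamma_k^+)\le C/k$. Moreover, $\tau(\gamma_k)\le C/k$ if $h>h_s$, and $\tau(\gamma_k)\le Ck^{-2/3}$ if $h=h_s$.
\end{lem}

\begin{proof}
Put $\phi_1:=\artanh m_1$. The derivative $U'(\phi)=\phi/\beta-h-\tanh\phi$ decreases on $[-\phi_1,\phi_1]$ and increases elsewhere. Also $U'(0)=-h$ and $U'(-\phi_1)=h_s-h$. So $U'$ has exactly one zero $\phi_0$ in $[0,\infty)$, and $U''(\phi_0)>0$. Since $U(-\phi)=U(\phi)+2h\phi$ and $U$ grows quadratically, $\inf_{\phi\le0}U(\phi)>U(\phi_0)$. The bound on $\gamma_k(\phi<0)$ follows by Laplace's method.

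Let $\gamma$ be $\gamma_k$ or $\gamma_k^+$. For $\phi$ in its support, let $H(\phi)$ be the mass of the half-line that starts at $\phi$ and points away from $\phi_0$. Suppose that $H$ is at most $\sigma$ times the density of $\gamma$. If $g(\phi_0)=0$, Fubini's theorem gives
\begin{align*}
\gamma(g^2)\le\int2|gg'|H\,d\phi\le2\sigma\,\gamma(g^2)^{1/2}\gamma(g'^2)^{1/2},
\end{align*}
the integral being over the support. Hence $\tau(\gamma)\le4\sigma^2$.

The ratio $U'(\phi)/(\phi-\phi_0)$ extends continuously to $\phi_0$ and tends to $1/\beta$ at $\pm\infty$. It is therefore at least $c$ on $[0,\infty)$, and on all of $\Real$ if $h>h_s$. In these cases, a move of length $s$ away from $\phi_0$ within the support increases $U$ by at least $cs^2/2$. We may take $\sigma=\int_0^\infty e^{-cks^2/2}ds=Ck^{-1/2}$.

If $h=h_s$, then $U'$ still has the sign of $\phi-\phi_0$, but it has one more zero, at $-\phi_1$. This zero has order two, as $U'''(-\phi_1)\ne0$. Thus
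\begin{align*}
|U'(\phi)|\ge c\min\big(1,|\phi-\phi_0|,|\phi+\phi_1|\big)^2.
\end{align*}
At least half of any interval of length $s$ is at distance at least $s/8$ from both zeros. So a move of length $s$ away from $\phi_0$ increases $U$ by at least $c\min(s,s^3)$, and we may take $\sigma=Ck^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For integers $k,N$ with $Nk\le n$, let $\mu\in\cC_n(\beta,h)$ consist of $N$ blocks of size $k$ and $n-Nk$ blocks of size one. Let $u_j(x)$ be the average of the coordinates in the $j$th block of size $k$, and define
\begin{align}
\label{eqn:example}
f(x):=\Big(k\sum_{j=1}^N\big(m_*-u_j(x)\big)_+^2\Big)^{1/2}.
\end{align}
This is the distance from $x$ to the convex set $\{u_1\ge m_*,\dots,u_N\ge m_*\}$, so $f$ is convex and $1$-Lipschitz. We choose
\begin{align*}
k:=\left\lfloor\frac{\log(n/t^2)}{3\beta h}\right\rfloor,\qquad r:=\left\lceil\frac{4t^2}{\delta^2k}\right\rceil,\qquad N:=\left\lfloor\frac{\delta^2r}{16p_k}\right\rfloor.
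\end{align*}
Take $\varepsilon$ so small that, whenever $n/t^2\ge\varepsilon^{-2}$, Lemma~\ref{lem:block} applies to $k$ and
\begin{align*}
p_k\le\delta^2/32,\qquad k\le e^{\beta hk},\qquad k\ge L(n,t)/(4\beta h).
\end{align*}
Then $\delta^2r/32\le Np_k\le\delta^2r/16$ and $N\ge r$. The blocks fit into $n$ sites, because $t\ge1$ and
\begin{align*}
Nk\le\tfrac18\delta^2rk\,e^{2\beta hk}\le\tfrac18(4t^2+\delta^2k)e^{2\beta hk}\le t^2k\,e^{2\beta hk}\le t^2e^{3\beta hk}\le n.
\end{align*}

On $\bS$ we have $(m_*-u_j)_+\le{\bf 1}\{u_j<m_*\}$, so $\mu(f^2)\le kNp_k\le\delta^2kr/16$. By Markov's inequality, $\mu(f>\delta\sqrt{kr}/2)\le\frac14$. Hence $M_f\le\delta\sqrt{kr}/2$.

Suppose that exactly $r$ of the $N$ blocks satisfy $u_j\le m_*-\delta$. Then $f\ge\delta\sqrt{kr}\ge M_f+t$, by the choice of $r$. Each block does so independently, with a probability $q\in[p_k/2,p_k]$ by Lemma~\ref{lem:block}. Therefore
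\begin{align*}
\mu(f\ge M_f+t)\ge\binom Nrq^r(1-q)^{N-r}\ge\Big(\frac{Nq}r\Big)^re^{-2Nq}\ge\Big(\frac{\delta^2}{64}e^{-\delta^2/8}\Big)^r\ge\Big(\frac\delta{10}\Big)^{2r}.
\end{align*}
Since $r\le1+16\beta h\,t^2/(\delta^2L(n,t))$, this proves \eqref{eqn:lower}.

(ii) Let $G$ be as in Lemma~\ref{lem:self_bounding}, and put
\begin{align*}
\kappa:=\frac{2L(n,t)}{\beta h},\qquad a:=4e^{32/h}\kappa,\qquad w:=\frac n4e^{-\beta h\kappa}=\frac n{4(e+n/t^2)^2}\le\frac{t^2}{16}.
\end{align*}
In terms of $\psi(\lambda):=\log\mu(e^{\lambda(G+w)})$, the lemma reads
\begin{align*}
\lambda\psi'(\lambda)-\psi(\lambda)\le a\lambda^2\psi'(\lambda),\qquad|\lambda|\le1/\kappa.
\end{align*}
So $(\lambda^{-1}-a)\psi(\lambda)$, extended continuously to $\lambda=0$, is nonincreasing on $[-1/\kappa,1/\kappa]$. Comparing its values at $-1/a$ and $1/(2a)$ gives $\psi(1/(2a))+2\psi(-1/a)\le0$. On the other hand, since $G=0$ on $A$,
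\begin{align*}
\psi\Big(-\frac1a\Big)\ge\log\mu(A)-\frac wa,\qquad\psi\Big(\frac1{2a}\Big)\ge\log\mu\Big(G\ge\frac{t^2}4\Big)+\frac{t^2/4+w}{2a}.
\end{align*}
Combining the three inequalities,
\begin{align*}
\mu(A)^2\mu(G\ge t^2/4)\le\exp\Big[-\frac{t^2/4-3w}{2a}\Big]\le\exp\Big[-\frac{t^2}{32a}\Big].
\end{align*}
The left side is at least $[\mu(A)\mu(G\ge t^2/4)]^2$. Taking square roots yields \eqref{eqn:upper}.

If $f$ is convex and $1$-Lipschitz and $A=\{x\in\bS:f(x)\le y\}$ is nonempty, then $f(x)\le y+\dist(x,\conv A)$. So the right side of \eqref{eqn:upper} bounds $\mu(f\le y)\mu(f\ge y+t)$. The choices $y=M_f$ and $y=M_f-t$ give the last assertion.
\end{proof}

\begin{rem}
The logarithm is also needed on graphs of maximum degree three, for small $h$ and large $\beta$. By~\cite{Bollobas} there is $\alpha>0$ such that, for every large even $k$, some cubic graph on $k$ vertices has at least $3\alpha|W|$ edges leaving each vertex set $W$ with $|W|\le k/2$. Let $\rho_k$ be the ferromagnet on this graph with couplings $\beta/3$ and fields $\beta h>0$, and assume $\beta(\alpha-h)\ge2\log2$.

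A configuration with $-\frac12<m^k\le0$ has at most $e^{-\beta(\alpha-h)k/2}\le2^{-k}$ times the weight of the all-minus configuration. Hence $\rho_k(m^k\le0)\le2\rho_k(m^k\le-\frac12)$. Flipping all spins shows that $\rho_k(m^k\le-\frac12)\le e^{-\beta hk}$, and then that $\rho_k(m^k<0)\ge\frac12e^{-2\beta hk}$ for large $k$. So the conclusions of Lemma~\ref{lem:block} for $h<h_s$ hold for $\rho_k$, with $m_*=0$ and $\delta=\frac12$. The proof of (i), with $k$ rounded down to an even number, now gives \eqref{eqn:lower} with blocks $\rho_k$ in place of $\pi^k$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
\emph{Lower bounds.} For all $y$ and $t>0$, we have $\Var_\mu f\ge t^2\mu(f\le y)\mu(f\ge y+t)$. If $h<h_s$, Theorem~\ref{thm:main}(i) with $t=\sqrt{\log n}$ therefore gives $v_n\ge c\log n$. If $h>h_s$, take $n$ blocks of size one and $f(x)=x_1$, whose variance is $1-\tanh^2(\beta h)$.

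If $h=h_s$, use the function \eqref{eqn:example} with $k:=\lfloor\log n/(3\beta h)\rfloor$ and $N:=\lfloor1/(2p_k)\rfloor$. For large $n$, Lemma~\ref{lem:block} gives $Nk\le kn^{2/3}\le n$, as well as
\begin{align*}
\mu(f=0)\ge1-Np_k\ge\tfrac12,\qquad\mu(f\ge k^{1/6})\ge1-(1-cp_k)^N\ge1-e^{-c/4}.
\end{align*}
Hence $v_n\ge c(\log n)^{1/3}$.

\emph{Upper bounds.} For $t\ge1$ we have $L(n,t)\le\log(e+n)$. Integrating the tail bound of Theorem~\ref{thm:main}(ii) gives $\Var_\mu f\le C\log(e+n)$ for all $\mu\in\cF_n(\beta,h)$. This settles the case $h<h_s$ for both classes.

Now let $\mu=\pi^{k_1}\otimes\dots\otimes\pi^{k_N}$. Let $S_j$ be the sum of the spins in block $j$, and attach to the blocks independent fields $\phi=(\phi^{(1)},\dots,\phi^{(N)})$ as before Lemma~\ref{lem:poincare}. Given $\phi$, all spins are independent. If $\xi$ is a subgradient of $f$ at $x$, then $|\xi|\le1$, and changing the $i$th spin lowers $f$ by at most $2|\xi_i|$. The Efron-Stein inequality thus gives $\Var(f|\phi)\le4$.

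Put $g(\phi):=E[f|\phi]$, so that $\partial_jg=\Cov(f,S_j|\phi)$. Given $\phi$, the $S_j$ are independent with variances at most $k_j$. By Bessel's inequality,
\begin{align*}
\sum_j(\partial_jg)^2/k_j\le\Var(f|\phi)\le4.
\end{align*}
Let $\tau_j$ be the constant $\tau$ of the law of $\phi^{(j)}$. Tensorization of variance yields
\begin{align}
\label{eqn:variance}
\Var f=E\Var(f|\phi)+\Var g\le4+\sum_j\tau_jE(\partial_jg)^2\le4+4\max_jk_j\tau_j.
\end{align}
For $h>h_s$ this is bounded, by Lemma~\ref{lem:poincare}.

For the remaining assertions, let $\mathcal E$ be the event that $\phi^{(j)}\ge0$ for every block with $k_j>C_0\log n$. By Lemma~\ref{lem:poincare}, we can fix $C_0=C_0(\beta,h)$ so that $\mathcal E$ fails with probability at most $1/n$ for all $n\ge2$. The oscillation of $f$ on $\bS$ is at most $2\sqrt n$, so
\begin{align*}
\Var f\le E\big(f-E[f|\mathcal E]\big)^2\le\Var(f|\mathcal E)+4.
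\end{align*}
Given $\mathcal E$, the fields are still independent, and those of the large blocks have laws $\gamma_{k_j}^+$. So \eqref{eqn:variance} applies to $\Var(f|\mathcal E)$, with $k_j\tau_j\le C$ for the large blocks. If $h=h_s$, the other blocks satisfy $k_j\tau_j\le Ck_j^{1/3}\le C(\log n)^{1/3}$, and so $v_n\le C(\log n)^{1/3}$. If $\mu=\pi^n$ and $n$ is large, there are no other blocks, and the variance is bounded for every $h>0$.
\end{proof}

\end{document}
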